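# Posterior Robustness with Consistency: The Price of Parameter-Free Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression posterior is robust if, as the outliers diverge, it converges to the posterior based on the other observations. Hamura, Irie and Sugasawa obtained this property with Student-$t$ tails by mixing the normal likelihood with a density free of the parameters. We ask whether the limiting posterior can also be correct when the non-outliers are numerous and follow a normal regression with bounded continuous covariates.

For the mixture with a fixed weight $s$, it cannot. Under every bounded, symmetric and strictly unimodal heavy-tailed contamination density, the posterior is inconsistent at every nonzero coefficient vector, which it inflates by the factor $1+s$ to first order in $s$. We then replace the sum of the two components by a normalized maximum. This model is robust in exactly the same cases. Under a positive continuous prior, its limiting posterior is consistent and gives asymptotically exact credible intervals for the coefficients and the scale.

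Finally, every likelihood that keeps the contamination component and satisfies the score and information identities at the normal model loses efficiency. The loss, integrated over the location, is at least of order $s\sqrt{\log(1/s)}$ as $s\to0$. The new model attains this order for Student-$t$ contamination.

## 1 Introduction

The theory of posterior robustness (O'Hagan, 1979) identifies models in which extreme observations eventually drop out of the posterior distribution. Its theorems say that the posterior given all the data approaches the posterior given the non-outliers. The latter is still computed under the robust model, so such a theorem is useful only if that model treats ordinary data correctly.

For regression, most results concern the model
$$y_i\sim f((y_i-x_i^\top\beta)/\sigma)/\sigma. \tag{1}$$
Robustness has been proved for log-regularly varying $f$ (Desgagné, 2015; Gagnon et al., 2020; Hamura et al., 2022; Gagnon, 2025), and it fails for Student-$t$ errors (Gagnon and Hayashi, 2023). Hamura, Irie and Sugasawa (2023), henceforth HIS, showed that Student-$t$ tails suffice, under conditions on the prior, in the model
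$$y_i\sim(1-s)\,\mathrm N(y_i\mid x_i^\top\beta,\sigma^2)+s f_1(y_i). \tag{2}$$
Here $s\in(0,1)$ is fixed and the heavy-tailed density $f_1$ involves neither $\beta$ nor $\sigma$. Arashi and Sadeghkhani (2026) study a related construction for vector responses.

In this paper we examine how far the guarantee of HIS can be strengthened. We first send the outliers to infinity. We then let the number of non-outliers grow, assuming that they follow a normal regression with bounded continuous covariates. We obtain three results.

1. Within model (2), robustness comes with inconsistency. If $f_1$ is symmetric and strictly unimodal, the posterior misses every nonzero $\beta$. A prior on $s$ is no remedy, because it destroys robustness.

2. The fault lies with the first component. Consider instead
$$y_i\sim\max\{c_i\,\mathrm N(y_i\mid x_i^\top\beta,\sigma^2),\ s f_1(y_i)\}, \tag{3}$$
where $c_i=c(x_i^\top\beta,\sigma)$ makes the integral equal to one. This is again a mixture with second component $sf_1$, and it is robust exactly when (2) is. Under a positive continuous prior it is also consistent, and its credible intervals have asymptotically nominal coverage.

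3. Some efficiency must be lost, whatever first component is used, if the score and information identities behind this coverage are to hold. We prove a lower bound as $s\to0$. For Student-$t$ densities $f_1$, among others, (3) attains it up to a constant factor.

The difference between (2) and (3) is visible in their scores. In (2), a residual $r$ at the mean $\mu$ receives the weight
$$\frac{(1-s)\mathrm N(r\mid0,\sigma^2)}{(1-s)\mathrm N(r\mid0,\sigma^2)+sf_1(\mu+r)}.$$
Of the two residuals $\pm r$, the one pointing toward the mode of $f_1$ is discounted more, so the fit is pushed away from that mode. In (3), let $A$ be the set on which the normal term is the larger one, and let $\dot\ell$ be the normal score. The normalization makes the score equal to $(\dot\ell-E[\dot\ell\mid A])1_A$. Under the normal law this is an orthogonal projection of $\dot\ell$ with mean zero, which leads to both consistency and correct coverage.

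Several earlier works are close to ours. Gagnon and Hayashi (2023) show that Student-$t$ errors in (1) recover $\beta$, but not $\sigma$, from normal data. Han et al. (2026) distinguish robustness, correct targeting and coverage in quantile regression, and restore the last two by post-processing. In binary regression, a fixed contamination probability is known to cause bias at the clean model (Copas, 1988; Carroll and Pederson, 1993).

The ingredients of (3) are also classical. It has the form of the least favourable densities of Huber (1965), and its score is that of a truncated likelihood, as used by Cuesta-Albertos et al. (2008). Dewaskar et al. (2023) use a different Kullback–Leibler projection to reweight data. We are not aware of earlier work that uses (3) to combine posterior robustness with exact coverage, or of a lower bound like Theorem 3 below.

Section 2 states the results and Section 3 evaluates (3) in examples. The Supplementary Material contains the proofs.

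## 2 Contamination Models, Consistency and Efficiency

Write $\theta=(\beta,\sigma)\in\Theta=\mathbb R^p\times(0,\infty)$ and $g=sf_1$. For $\xi=(\mu,\sigma)$, let $\phi_\xi$ be the $\mathrm N(\mu,\sigma^2)$ density and let $\dot\ell_\xi=\nabla_\xi\log\phi_\xi$. The standard normal density is $\varphi$.

A *contamination likelihood* is a family of probability densities $q_\xi\ge g$. Equivalently, $q_\xi=(1-s)h_\xi+sf_1$ for some densities $h_\xi$. Observation $i$ is modelled by $q_\xi$ with $\xi=(x_i^\top\beta,\sigma)$. Models (2) and (3) correspond to
$$q^{\rm mix}_\xi=(1-s)\phi_\xi+g,\qquad q^{\max}_\xi=\max\{c(\xi)\phi_\xi,\,g\}.$$
The constant $c(\xi)$ is unique and lies in $[1-s,1]$ (Lemma 2).

Throughout, the prior is a probability density $\pi:\Theta\to(0,\infty)$, and $f_1$ satisfies the following condition.

**(F)** The density $f_1$ is bounded, and $f_1(y)\ge(1+|y|)^{-k}/C_1$ for some $k,C_1>0$. It does not agree with a multiple of a normal density on a set of positive measure.

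The last requirement is automatic if $f_1$ is analytic on each open half-line. Thus (F) covers the Student-$t$ densities and both densities in the examples of HIS.

Let the nonempty sets $\mathcal K$ and $\mathcal L$ index the non-outliers and the outliers. Fix the covariates and $y_{\mathcal K}$, and consider a path on which $|y_i|\to\infty$ for every $i\in\mathcal L$. The posterior is *robust* along this path if $p(\theta\mid y)\to p(\theta\mid y_{\mathcal K})$ for all $\theta$. This definition presupposes that the posteriors are proper.

To study the limit $p(\theta\mid y_{\mathcal K})$, we let $n=|\mathcal K|\to\infty$ under the following condition, which allows an intercept.

**(D)** The pairs $(x_i,y_i)$, $i\in\mathcal K$, are independent copies of $(x,y)$. The vector $x$ is bounded, $P(x^\top v=0)=0$ for all $v\ne0$, and $y\mid x\sim\mathrm N(x^\top\beta_0,\sigma_0^2)$.

Let $\theta_0=(\beta_0,\sigma_0)$, and let $\Theta_s$ be the set of maximizers of the expected log-likelihood of (2) under (D). This set is nonempty and compact, and the posterior concentrates around it (Lemma 1).

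**Theorem 1.** *Assume (F) and (D), and use model (2) with any fixed $s\in(0,1)$.*

*(i) Suppose that $f_1$ is symmetric and strictly decreasing in $|y|$. If $\beta_0\ne0$, there is $\delta>0$ such that*
$$\Pi(\|\beta-\beta_0\|\le\delta\mid y_{\mathcal K})\to0\quad\text{in probability}.$$
*Moreover, as $s\to0$ with everything else fixed,*
$$\sup_{(\beta,\sigma)\in\Theta_s}\|\beta-(1+s)\beta_0\|=o(s).$$

*(ii) Let $f_1$ be any density satisfying (F), and fix $\beta_0$ and the law of $x$. For all but countably many $\sigma_0$, there is $\delta>0$ such that $\Pi(\|\theta-\theta_0\|\le\delta\mid y_{\mathcal K})\to0$ in probability.*

The first-order bias in (i) does not depend on $f_1$. The model expects a fraction $s$ of the responses to be unrelated to the covariates, and it corrects for an attenuation that has not occurred.

One might try to learn $s$ from the data. Each outlier then leaves a factor $s$ in the joint posterior, as Arashi and Sadeghkhani (2026, Remark 5) also note. This factor always changes the marginal posterior of $\theta$.

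**Proposition 1.** *Assume (F). In model (2), give $s$ a nondegenerate proper prior on $(0,1)$, independent of $\theta$. Then the marginal posterior of $\theta$ is not robust along any path.*

We now turn to (3). Let $A_\xi=\{y:c(\xi)\phi_\xi(y)>g(y)\}$ and
$$J(\xi)=P_\xi(A_\xi)\,\mathrm{Cov}_\xi(\dot\ell_\xi\mid A_\xi), \tag{4}$$
where the subscript $\xi$ refers to the normal law $\phi_\xi$. Let $B$ be the $2\times(p+1)$ matrix with $B\theta=(x^\top\beta,\sigma)$, and put $J_0=E[B^\top J(B\theta_0)B]$.

**Theorem 2.** *Assume (F) and fix $s\in(0,1)$.*

*(i) For any covariates, any $y_{\mathcal K}$ and any path of outliers, the posterior is robust under (3) if and only if it is robust under (2). In particular, both are robust along every path if*
$$E_\pi\big[(1+1/\sigma)^{|\mathcal K|+|\mathcal L|}(1+\|\beta\|+\sigma)^{k|\mathcal L|}\big]<\infty. \tag{5}$$

*(ii) Assume also (D), and let $\pi$ be continuous at $\theta_0$. Then $J_0$ is positive definite. Under model (3) there are random vectors $\hat\theta_n$ such that*
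$$\sqrt n(\hat\theta_n-\theta_0)\to\mathrm N(0,J_0^{-1})\quad\text{in distribution},$$
$$\big\|\Pi(\cdot\mid y_{\mathcal K})-\mathrm N(\hat\theta_n,J_0^{-1}/n)\big\|_{\rm TV}\to0\quad\text{in probability}.$$

By (i), the sufficient conditions of HIS apply to (3) without change. Condition (5) gives a simple further example: independent normal and log-normal priors for $\beta$ and $\sigma$ yield robustness to any number of outliers.

The same matrix appears in both limits of (ii). Hence equal-tailed credible intervals for each coefficient and for $\sigma$ have asymptotically nominal coverage, although the data do not follow (3). Table 1 compares the three models.

**Table 1.** Models with Student-$t$ tails. Robustness is subject to conditions on the prior, and consistency refers to normal non-outliers.

| Model | Robust | Consistent for $\beta$ | Consistent for $(\beta,\sigma)$ with exact coverage |
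|---|---|---|---|
| (1), Gagnon and Hayashi (2023) | No | Yes | No |
| (2), HIS | Yes | No, if $\beta_0\ne0$ | No, if $\beta_0\ne0$ |
| (3) | Yes | Yes | Yes |

It remains to ask whether another first component could be much more efficient. Call a contamination likelihood $q$ *calibrated* if it meets two requirements. First, $\xi\mapsto\log q_\xi(y)$ is locally Lipschitz for every $y$, and at each $\xi$ it has a gradient $\psi_\xi(y)$ for almost every $y$. Second, at each $\xi$,
$$E_\xi[\psi_\xi]=0,\qquad E_\xi[\psi_\xi\psi_\xi^\top]=E_\xi[\psi_\xi\dot\ell_\xi^\top]=:J_q(\xi), \tag{6}$$
with $J_q(\xi)$ finite and nonsingular.

The first identity makes the true value a stationary point of the expected log-likelihood. In regular models the second equates the posterior variance with the sandwich variance (Kleijn and van der Vaart, 2012). Model (3) is calibrated, with $J_q$ given by (4).

The efficiency for the location relative to the sample mean, and the total loss at scale $\sigma$, are
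$$\mathrm{eff}_q(\mu,\sigma)=\frac{\sigma^2}{(J_q(\mu,\sigma)^{-1})_{11}}\le1,\qquad \Lambda(q,\sigma)=\int_{\mathbb R}\{1-\mathrm{eff}_q(\mu,\sigma)\}\,\frac{d\mu}{\sigma}.$$
We integrate because $f_1$ does not move with $\mu$, so the efficiency varies with the location. Define
$$\kappa=\sup_\lambda\Big(\int\sqrt{f_1\cdot(\lambda*\phi_{(0,\sigma)})}\,dy\Big)^2\in(0,1],\qquad V=\int f_1\sqrt{\log_+(1/f_1)}\,dy,$$
where $\lambda$ ranges over the probability measures on $\mathbb R$.

**Theorem 3.** *Assume (F) and fix $\sigma>0$.*

*(i) If $q^{(s)}$ is a calibrated contamination likelihood with weight $s$ for each $s$, then*
$$\liminf_{s\to0}\frac{\Lambda(q^{(s)},\sigma)}{s\sqrt{2\log(1/s)}}\ge\frac{4\kappa}{e}.$$

*(ii) If $V<\infty$, then*
$$\limsup_{s\to0}\frac{\Lambda(q^{\max},\sigma)}{s\sqrt{2\log(1/s)}}\le2.$$

*(iii) If $V=\infty$ and $f_1$ is symmetric and nonincreasing in $|y|$, then $\Lambda(q,\sigma)=\infty$ for every $s\in(0,1)$ and every calibrated contamination likelihood $q$.*

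Every Student-$t$ density has $V<\infty$, so the optimal order of the loss is then $s\sqrt{\log(1/s)}$. The two constants differ by the factor $e/(2\kappa)$, and we do not determine the optimal one. We have $\kappa=1$ when $f_1$ is a convolution with $\mathrm N(0,\sigma^2)$, in which case the factor is about $1.36$. Taking $\lambda$ to have density $f_1$ shows that $\kappa\to1$ as $\sigma\to0$.

Part (iii) gives a further reason to use the polynomial tails that HIS made available. For tails proportional to $|y|^{-1}(\log|y|)^{-1-\gamma}$, the quantity $V$ is infinite exactly when $\gamma\le1/2$.

These results concern the iterated limit described in Section 1. They do not address outliers that diverge jointly with $n$, or weights $s$ that shrink with $n$.

## 3 Numerical Examples

Evaluating (3) requires one monotone scalar equation to be solved for each $c_i$. We illustrate this at $\mu=0$, $\sigma=1$ and $s=1/10$, for the Cauchy density and the two densities used by HIS. In each case $A_\xi=(-R,R)$, where
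$$c\varphi(R)=sf_1(R),\qquad c\{2\Phi(R)-1\}+2s\int_R^\infty f_1(y)\,dy=1,$$
and $\Phi$ is the standard normal distribution function. By symmetry $J$ is diagonal, so the efficiency is $2\Phi(R)-1-2R\varphi(R)$.

**Table 2.** Model (3) at $\mu=0$, $\sigma=1$ and $s=1/10$ (rounded values).

| $f_1(y)$ | $c$ | $R$ | Efficiency |
|---|---|---|---|
| $\frac32(1+\lvert y\rvert)^{-4}$ | 0.999 | 3.81 | 0.998 |
| $\frac34(1+\lvert y\rvert)^{-1}\{1+\log(1+\lvert y\rvert)\}^{-5/2}$ | 0.975 | 3.27 | 0.986 |
| Standard Cauchy | 0.982 | 3.13 | 0.979 |

The location $\mu=0$ is favourable, since the mode of $f_1$ lies well inside $A_\xi$. Theorem 3 accounts for all locations.

---

# Supplementary Material

Unsubscripted $E$ and $P$ refer to the law in (D). Put $t_\theta(x,y)=\phi_{B\theta}(y)/g(y)$. After division by $g$, the likelihood factors of (2) and (3) are
$$\rho^{\rm mix}_\theta=1+(1-s)t_\theta,\qquad\rho^{\max}_\theta=\max\{1,c(B\theta)t_\theta\}.$$

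## S1 Basic Lemmas

The first lemma is a concentration result of the kind proved by Berk (1966). We give a proof because the likelihood is unbounded as $\sigma\to0$.

**Lemma 1.** *Assume (F) and (D). Let $\rho_\theta(x,y)$ be measurable, continuous in $\theta$, and such that $1\le\rho_\theta\le1+t_\theta$. Put $M(\theta)=E\log\rho_\theta$ and suppose that $M^*=\sup M>0$. Then the set of maximizers of $M$ is nonempty and compact. For every open $U$ containing this set, the distribution proportional to $\pi(\theta)\prod_{i\in\mathcal K}\rho_\theta(x_i,y_i)$ gives $U$ a mass tending to one in probability.*

*Proof.* By (F) and (D), $C_0=\sup_{x,y}t_{\theta_0}$ and $E\log(1+1/g)$ are finite. For every $\theta$,
$$Et_\theta=E\int\phi_{B\theta}\,t_{\theta_0}\,dy\le C_0,$$
so $M^*<\infty$. The bound $\log\rho_\theta\le\log\{1+1/(\sigma g)\}$ shows that $M$ is continuous. It also shows that the uniform law of large numbers applies to $\log\rho_\theta$ on compact subsets of $\Theta$.

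Choose $\eta>0$ and $\varepsilon\in(0,1)$ so that each of
$$E\log(1+\eta/g),\qquad\varepsilon\log(1+C_0/\varepsilon),\qquad2\varepsilon\log(1/\varepsilon)+C_0\varepsilon$$
is less than $M^*/8$. With $S_\theta=\{(x,y):\phi_{B\theta}(y)>\eta\}$, we have
$$\rho_\theta\le(1+\eta/g)(1+t_\theta1_{S_\theta}). \tag{S1}$$

The set $S_\theta$ is a slab $\{|y-x^\top\beta|<d(\sigma)\}$. Its half-width satisfies $d(\sigma)\le1/(2\eta)$, vanishes for $\sigma\ge1/\eta$, and tends to zero as $\sigma\to0$. Clearly $P(S_\theta)\le d(\sigma)/\sigma_0$. Also $P\{|y-x^\top\beta|\le1/(2\eta)\}\to0$ as $\|\beta\|\to\infty$. Indeed, along a subsequence on which $\beta/\|\beta\|$ converges, (D) gives $|x^\top\beta|\to\infty$ almost surely.

Hence $P(S_\theta)\le\varepsilon$ outside some compact set $\mathcal C\subset\Theta$. For $\theta\notin\mathcal C$, Jensen's inequality on $S_\theta$ gives
$$E\log(1+t_\theta1_{S_\theta})\le\varepsilon\log(1+C_0/\varepsilon).$$
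So $M(\theta)\le M^*/4$ by (S1), which proves the first assertion.

Slabs form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly. With probability tending to one, therefore, no $S_\theta$ with $\theta\notin\mathcal C$ contains more than $2\varepsilon n$ observations, and $\prod_i\{1+\eta/g(y_i)\}\le e^{nM^*/8}$. On this event, for all $\theta\notin\mathcal C$,
$$\prod_{i\in\mathcal K}\rho_\theta(x_i,y_i)\le e^{nM^*/8}\sum_{I\subset\mathcal K,\ |I|\le2\varepsilon n}\ \prod_{i\in I}t_\theta(x_i,y_i).$$
The expectation of the sum is at most
$$\sum_{j\le2\varepsilon n}\binom njC_0^j\le\varepsilon^{-2\varepsilon n}(1+C_0\varepsilon)^n\le e^{nM^*/8}.$$
By Fubini's theorem and Markov's inequality, the unnormalized mass of $\Theta\setminus\mathcal C$ is at most $e^{nM^*/2}$ with probability tending to one.

Finally, choose $a\in(0,M^*/8)$ such that $M\le M^*-4a$ on $\mathcal C\setminus U$, and apply the uniform law on $\mathcal C$. With probability tending to one, the unnormalized mass of $\mathcal C\setminus U$ is at most $e^{n(M^*-3a)}$, and the total mass is at least $e^{n(M^*-2a)}\int_{\{M>M^*-a\}}\pi$. The last integral is positive, and the second assertion follows. $\square$

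**Lemma 2.** *Assume (F).*

*(a) The constant $c(\xi)$ is unique, belongs to $[1-s,1]$, and is continuously differentiable in $\xi$. Moreover $P_\xi(A_\xi)\ge1-s$.*

*(b) The likelihood $q^{\max}$ is calibrated. Its matrix is (4) and its score is*
$$\psi_\xi=(\dot\ell_\xi-E_\xi[\dot\ell_\xi\mid A_\xi])1_{A_\xi}.$$

*(c) If $\xi'\ne\xi$, then $E_\xi\log(q^{\max}_{\xi'}/q^{\max}_\xi)<0$.*

*Proof.* (a) For $c>0$, let $F(c,\xi)=\int\max(c\phi_\xi,g)\,dy$ and $A=\{c\phi_\xi>g\}$. The set $\{c\phi_\xi=g\}$ is null. By dominated convergence, $F$ is continuously differentiable, with
$$\partial_cF=P_\xi(A),\qquad\nabla_\xi F=cE_\xi[\dot\ell_\xi1_A].$$
The function $F$ is nondecreasing in $c$, and $F(1-s,\xi)\le1\le F(1,\xi)$. At any solution of $F=1$,
$$cP_\xi(A)=1-\int_{A^c}g\ge1-s,$$
so $\partial_cF>0$ there. This gives uniqueness and the stated bounds. The implicit function theorem gives differentiability, with $\nabla\log c=-E_\xi[\dot\ell_\xi\mid A_\xi]$.

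(b) The function $\log q^{\max}_\xi=\max(\log c+\log\phi_\xi,\log g)$ is locally Lipschitz in $\xi$, and off a null set its gradient is the stated $\psi_\xi$. Equations (4) and (6) follow directly. The matrix (4) is positive definite because a nonconstant polynomial in $y$ cannot be constant on a set of positive measure.

(c) Write $q=q^{\max}_\xi$ and $q'=q^{\max}_{\xi'}$. On $A_\xi$ we have $\phi_\xi/q=1/c(\xi)$. Off $A_\xi$ we have $\phi_\xi/q\le1/c(\xi)$ and $q'-q=q'-g\ge0$. Therefore
$$E_\xi\log\frac{q'}q\le\int\frac{\phi_\xi}{q}(q'-q)\,dy\le\frac1{c(\xi)}\int(q'-q)\,dy=0.$$
The first inequality is strict unless $q'=q$ almost everywhere. In that case $c(\xi')\phi_{\xi'}=c(\xi)\phi_\xi$ almost everywhere on $A_\xi$, which forces $\xi'=\xi$. $\square$

The last lemma bounds the energy of a function that has to rise above a parabola.

**Lemma 3.** *For $T\ge1$ and $\varepsilon\in(0,1)$ there is $R_0\ge T$ with the following property. Let $R\ge R_0$ and let $v:\mathbb R\to\mathbb R$ be locally Lipschitz. Suppose that $v(r_0)\le0$ for some $|r_0|\le T$, and that $v(r)\ge1+(r^2-R^2)/2$ for $|r|\ge R$. Then*
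$$\int v'(r)^2\varphi(r)\,dr\ge(4-\varepsilon)R\varphi(R).$$

*Proof.* We may assume that the integral is finite. Put $w(r)=R\varphi(R)$ on $[r_0,R]$ and $w(r)=r\varphi(r)$ on $(R,\infty)$. Then $w$ is nonincreasing and tends to zero. By l'Hôpital's rule, as $R\to\infty$,
$$\int_{r_0}^\infty\frac{w^2}{\varphi}\le R^2\varphi(R)^2\int_{-T}^R\frac{dr}{\varphi(r)}+\int_R^\infty r^2\varphi(r)\,dr=\{2+o(1)\}R\varphi(R).$$
In particular $v'w$ is integrable. Fubini's theorem and integration by parts give
$$\int_{r_0}^\infty v'w=\int_R^\infty\{v(r)-v(r_0)\}\{-w'(r)\}\,dr\ge R\varphi(R)+\int_R^\infty r^2\varphi(r)\,dr\ge2R\varphi(R).$$
By the Cauchy–Schwarz inequality, $\int_{r_0}^\infty v'^2\varphi\ge\{2-o(1)\}R\varphi(R)$, where the $o(1)$ term depends only on $R$ and $T$. The same bound holds on $(-\infty,r_0]$ by reflection. $\square$

## S2 Proof of Theorem 1

Let $M(\theta)=E\log\rho^{\rm mix}_\theta$. Lemma 1 applies, and $M$ may be differentiated under the expectation.

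**Inconsistency in (i).** Put $\mu=x^\top\beta_0$ and $r=y-\mu$. For any $\sigma>0$, define
$$a_r=(1-s)\mathrm N(r\mid0,\sigma^2),\qquad W(r)=\frac{a_r}{a_r+sf_1(\mu+r)}.$$
Since $r$ is symmetric and independent of $x$,
$$\sigma^2\beta_0^\top\nabla_\beta M(\beta_0,\sigma)=E[\mu rW(r)]=\tfrac12E[\mu r\{W(r)-W(-r)\}].$$
If $\mu r>0$, then $|\mu+r|>|\mu-r|$ and so $W(r)>W(-r)$. If $\mu r<0$, the inequality is reversed. As $\mu r\ne0$ almost surely, the expectation is positive. Thus the compact set $\Theta_s$ contains no point with $\beta=\beta_0$, and Lemma 1 gives the claim.

**The expansion in (i).** Choose any $\theta_s=(\beta_s,\sigma_s)\in\Theta_s$. Write
$$\phi^s=\phi_{B\theta_s},\qquad\phi^0=\phi_{B\theta_0},\qquad\mu_s=x^\top\beta_s,\qquad q^s=(1-s)\phi^s+sf_1.$$
Comparison with $\theta_0$ gives $E\log(\phi^0/q^s)\le-\log(1-s)$. Pinsker's inequality and $\|q^s-\phi^s\|_1\le2s$ then give $E\|\phi^0-\phi^s\|_1=O(\sqrt s)$.

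The $L^1$ distance between these normal densities is at least a positive constant times $\min\{1,|x^\top(\beta_s-\beta_0)|+|\sigma_s-\sigma_0|\}$. By (D), $E\min(1,|x^\top v|)$ is bounded away from zero over unit vectors $v$. Hence $\|\theta_s-\theta_0\|=O(\sqrt s)$.

With $\Sigma=E[xx^\top]$, the equation $\nabla_\beta M(\theta_s)=0$ reads
$$\Sigma(\beta_s-\beta_0)=sE[xI_s],\qquad I_s=\int(\mu_s-y)f_1(y)\frac{\phi^0(y)}{q^s(y)}\,dy. \tag{S2}$$

We first replace $\phi^0$ in $I_s$ by $(1-s)\phi^s$. Let $Y=\log(1/s)$. On $|y|\le Y$ the ratio of these two functions is $1+O(\sqrt s\,Y^2)$, so the error is $O(\sqrt s\,Y^3)$. On $|y|>Y$ we use $f_1/q^s\le1/s$, so the error is $O(s^{-1}e^{-aY^2})$ for some $a>0$. Both errors vanish uniformly in $x$.

Let $\tau_r(f)=fa_r/(a_r+sf)$, where $a_r$ is now evaluated at $\sigma_s$. Then
$$I_s=\int_0^\infty r\{\tau_r(f_1(\mu_s-r))-\tau_r(f_1(\mu_s+r))\}\,dr+o(1). \tag{S3}$$
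We have $0<\tau_r'\le1$, and $\tau_r'(f)\to1$ as $s\to0$, uniformly over bounded $r$ and $f$.

The function $r\{f_1(\mu-r)-f_1(\mu+r)\}$ has constant sign on $r>0$. By the symmetry of $f_1$, its integral over $[0,T]$ equals
$$\mu\int_{\mu-T}^{\mu+T}f_1(y)\,dy-\int_{T-\mu}^{T+\mu}yf_1(y)\,dy.$$
This tends to $\mu$ as $T\to\infty$, uniformly over bounded $\mu$, because a monotone integrable tail satisfies $yf_1(y)\to0$. Consequently the part of (S3) beyond $T$ is uniformly small for large $T$, and $I_s=\mu_s+o(1)$ uniformly in $x$.

Equation (S2) becomes $\Sigma(\beta_s-\beta_0)=s\Sigma\beta_0+o(s)$. Since $\Sigma$ is invertible and $\theta_s$ was arbitrary, the expansion follows.

**Part (ii).** With $\mu=x^\top\beta_0$, define
$$H(\sigma)=E\int g\log\{1+(1-s)\phi_{(\mu,\sigma)}/g\}\,dy.$$
This function does not depend on $\sigma_0$. It plays the role of the bias-correction term of Eguchi and Kano (2001). Write $\phi=\phi_{(\mu,\sigma_0)}$. Since $\int\partial_\sigma\phi\,dy=0$,
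$$\partial_\sigma M(\theta_0)=E\int\partial_\sigma\phi\,\Big\{1-\frac{g}{(1-s)\phi+g}\Big\}\,dy=-\frac{H'(\sigma_0)}{1-s}. \tag{S4}$$

We claim that $H$ is real analytic. Let $\sigma$ range over a small complex disc centred at a positive number, and put $\zeta=(1-s)\phi_{(\mu,\sigma)}(y)/g(y)$. Since $\mu$ is bounded, $|\phi_{(\mu,\sigma)}(y)|\le Ce^{-ay^2}$ for some $C,a>0$. By (F), $|\zeta|\le1/2$ for $y$ outside a fixed bounded interval. After shrinking the disc, $\operatorname{Re}\zeta>0$ for $y$ inside that interval. In both cases $g\log(1+\zeta)$ is holomorphic in $\sigma$ and bounded in modulus by $2g|\zeta|\le2Ce^{-ay^2}$. This proves the claim.

From $\log(1+z)\le\sqrt z$ and the boundedness of $g$, we obtain $0<H(\sigma)\le C'\sqrt\sigma$. So $H$ is not constant, and $H'$ has at most countably many zeros. For any other $\sigma_0$, (S4) shows that $\theta_0\notin\Theta_s$, and Lemma 1 completes the proof. $\square$

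## S3 Proof of Proposition 1

Let $\nu$ be the prior of $s$, and put $u_i(\theta)=\mathrm N(y_i\mid x_i^\top\beta,\sigma^2)/f_1(y_i)$. The marginal posterior of $\theta$ is proportional to
$$\pi(\theta)\int\prod_{i\in\mathcal K\cup\mathcal L}\{s+(1-s)u_i(\theta)\}\,\nu(ds).$$
For $i\in\mathcal L$, $u_i(\theta)\to0$ along the path. Robustness would therefore require that
$$m(\theta)=\int s^{|\mathcal L|}\,\nu_\theta(ds),\qquad\nu_\theta(ds)\propto\prod_{i\in\mathcal K}\{s+(1-s)u_i(\theta)\}\,\nu(ds),$$
be constant in $\theta$, where $\nu_\theta$ is normalized to a probability measure.

As $\sigma\to\infty$, $\nu_\theta$ converges in total variation to $\nu_\infty\propto s^{|\mathcal K|}\nu$. For each $\theta$, the density $d\nu_\theta/d\nu_\infty$ is proportional to $\prod_{i\in\mathcal K}\{1+(1/s-1)u_i(\theta)\}$, which is strictly decreasing in $s$. As $\nu_\infty$ is nondegenerate, this density has strictly negative covariance with $s^{|\mathcal L|}$ under $\nu_\infty$. Hence $m(\theta)<\int s^{|\mathcal L|}\,d\nu_\infty=\lim_{\sigma\to\infty}m(\beta,\sigma)$, and $m$ is not constant. $\square$

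## S4 Proof of Theorem 2

**Part (i).** Since $1-s\le c\le1$,
$$\tfrac12\rho^{\rm mix}_\theta\le\rho^{\max}_\theta\le(1-s)^{-1}\rho^{\rm mix}_\theta. \tag{S5}$$
For either model, let $F=\pi\prod_{i\in\mathcal K\cup\mathcal L}\rho_\theta(x_i,y_i)$, and let $F_{\mathcal K}$ be the same expression with the product over $\mathcal K$. By (F), $F\to F_{\mathcal K}$ pointwise along the path. Robustness is thus equivalent to $\int F\to\int F_{\mathcal K}$.

By (S5), each of $F^{\rm mix}$ and $F^{\max}$ is bounded by a fixed multiple of the other. The generalized dominated convergence theorem, which allows dominating functions that converge together with their integrals, transfers this limit in both directions.

Next, (F) gives
$$\sup_yt_\theta(x_i,y)\le C\sigma^{-1}(1+\|\beta\|+\sigma)^k,$$
while $t_\theta(x_i,y_i)\le C/\sigma$ for $i\in\mathcal K$. So (5) provides an integrable bound for $F$ that does not depend on the outliers, and robustness follows.

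**Part (ii).** Let $M(\theta)=E\log\rho^{\max}_\theta$. By Lemma 2(a), $M(\theta_0)>0$. By Lemma 2(c) and (D), $\theta_0$ is the only maximizer. Lemma 1 therefore gives consistency. The matrix $J_0$ is positive definite by Lemma 2(b) and (D).

Put $m_\theta=\log\rho^{\max}_\theta$ and $\Psi_\theta=B^\top\psi_{B\theta}$. In a neighbourhood of $\theta_0$,
$$|m_\theta-m_{\theta'}|\le C(1+y^2)\|\theta-\theta'\|. \tag{S6}$$
At each $\theta$ the gradient of $m_\theta$ is almost surely $\Psi_\theta$, and $\Psi_\theta\to\Psi_{\theta_0}$ almost surely as $\theta\to\theta_0$. Using the two identities in (6) and dominated convergence,
$$\nabla M(\theta)=E\int\Psi_\theta\,(\phi_{B\theta_0}-\phi_{B\theta})\,dy=-J_0(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$
Thus $M$ has a second-order expansion at $\theta_0$ with Hessian $-J_0$. Choose $\delta,a>0$ so that, on $\|\theta-\theta_0\|\le\delta$, (S6) holds, $\pi$ is bounded, and $M(\theta)-M(\theta_0)\le-a\|\theta-\theta_0\|^2$.

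For $\|h\|\le\delta\sqrt n$, the log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is
$$\ell_n(h)=n\{M(\theta_0+h/\sqrt n)-M(\theta_0)\}+G_n(h),$$
where $G_n(h)$ is a centred sum. Let $Z_n=n^{-1/2}\sum_{i\in\mathcal K}\Psi_{\theta_0}(x_i,y_i)$. By (6), $Z_n\to\mathrm N(0,J_0)$ in distribution. For fixed $h$, the variance of $G_n(h)-h^\top Z_n$ tends to zero by (S6) and dominated convergence. Hence
$$\ell_n(h)=h^\top Z_n-h^\top J_0h/2+o_P(1). \tag{S7}$$

For a finite-dimensional class with a square-integrable Lipschitz bound, such as (S6), the empirical process $\mathbb G_n$ satisfies
$$E\sup_{\|\theta-\theta_0\|\le r}|\mathbb G_n(m_\theta-m_{\theta_0})|\le C'r,\qquad r\le\delta$$
(van der Vaart, 1998, Example 19.7 and Corollary 19.35). That is, $E\sup_{\|h\|\le T}|G_n(h)|\le C'T$ for $T\le\delta\sqrt n$. Summing over dyadic shells shows that
$$Q_n=\sup_{\|h\|\le\delta\sqrt n}\frac{|G_n(h)|}{(1+\|h\|)^{3/2}}$$
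has bounded expectation. Also $\ell_n(h)\le-a\|h\|^2+Q_n(1+\|h\|)^{3/2}$.

Now consider
$$\int\Big|1(\|h\|\le\delta\sqrt n)\,\pi(\theta_0+h/\sqrt n)\,e^{\ell_n(h)}-\pi(\theta_0)\,e^{h^\top Z_n-h^\top J_0h/2}\Big|\,dh. \tag{S8}$$
On the event $\{Q_n+\|Z_n\|\le b\}$ the integrand is bounded by a fixed integrable function. By (S7) it tends to zero in probability for each $h$. Fubini's theorem and dominated convergence show that the expectation of (S8) on this event tends to zero. Since $b$ is arbitrary, (S8) tends to zero in probability.

The integral of the second term in (S8) is bounded below by a positive constant. Normalizing both terms and using consistency proves the theorem, with $\hat\theta_n=\theta_0+J_0^{-1}Z_n/\sqrt n$. $\square$

## S5 Proof of Theorem 3

Dividing the responses by $\sigma$ preserves $\Lambda$, $\kappa$, (F) and the finiteness of $V$. We therefore take $\sigma=1$. Then $\dot\ell=(z,z^2-1)^\top$ with $z=y-\mu$, and the normal information matrix is $I=\mathrm{diag}(1,2)$. For a calibrated $q$, (6) gives
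$$D:=I-J_q=E_\xi[(\psi-\dot\ell)(\psi-\dot\ell)^\top].$$
In particular $D$ is positive semidefinite. Inverting $J_q$, we find
$$1-\mathrm{eff}_q=D_{11}+\frac{D_{12}^2}{2-D_{22}}\ge D_{11}. \tag{S9}$$

**A bound for every calibrated likelihood.** For each $y$, define
$$u_y(r)=\log\{q_{(y+r,1)}(y)/\varphi(r)\}.$$
Its derivative is the first coordinate of $\psi-\dot\ell$ at $\mu=y+r$. By (S9) and Tonelli's theorem,
$$\Lambda(q,1)\ge\iint u_y'(r)^2\varphi(r)\,dr\,dy. \tag{S10}$$

Fix $T\ge1$ and $\varepsilon\in(0,1)$, and put
$$b(y)=\varepsilon+\min_{|r|\le T}e^{u_y(r)},\qquad\varphi_T=\varphi1_{[-T,T]}.$$
Then $q_{(\mu,1)}(y)\ge\{b(y)-\varepsilon\}\varphi_T(y-\mu)$. Since $q_{(\mu,1)}$ integrates to one,
$$\int b(y)\varphi_T(y-\mu)\,dy\le1+\varepsilon\qquad\text{for every }\mu. \tag{S11}$$

Take $R_0$ from Lemma 3, and let $\mathcal Y=\{y:g(y)\le\varepsilon e^{-R_0^2/2}\}$. For $y\in\mathcal Y$, define $R>0$ by $\varphi(R)=g(y)/\{e\,b(y)\}$. Since $e>\sqrt{2\pi}$ and $b\ge\varepsilon$,
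$$R^2\ge2\log\{\varepsilon/g(y)\}\ge R_0^2.$$
The function $v=u_y-\log b(y)$ is negative somewhere in $[-T,T]$. The constraint $q\ge g$ gives
$$v(r)\ge\log\frac{g(y)}{b(y)\varphi(r)}=1+\frac{r^2-R^2}2.$$
Lemma 3 and (S10) now yield
$$\Lambda(q,1)\ge\frac{4-\varepsilon}e\int_{\mathcal Y}\frac{g(y)}{b(y)}\sqrt{2\log\frac\varepsilon{g(y)}}\,dy. \tag{S12}$$

**Part (i).** Since $f_1$ is bounded, $\mathcal Y=\mathbb R$ for small $s$. The square root in (S12) is then at least $\{1-o(1)\}\sqrt{2\log(1/s)}$, uniformly in $y$. Integrating (S11) against a probability measure $\lambda$ and applying the Cauchy–Schwarz inequality, we get
$$\int\frac{f_1}b\,dy\ge\frac1{1+\varepsilon}\Big(\int\sqrt{f_1\cdot(\lambda*\varphi_T)}\,dy\Big)^2.$$
Insert this in (S12) and let $s\to0$. Then let $T\to\infty$ and $\varepsilon\to0$, and take the supremum over $\lambda$.

**Part (ii).** Let $q=q^{\max}$ and $A=A_\xi$. From (4), $E_\xi\dot\ell=0$ and the Cauchy–Schwarz inequality,
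$$D_{jj}=E_\xi[\dot\ell_j^21_{A^c}]+\frac{(E_\xi[\dot\ell_j1_{A^c}])^2}{P_\xi(A)}\le\frac{E_\xi[\dot\ell_j^21_{A^c}]}{P_\xi(A)}\le\frac{E_\xi[\dot\ell_j^21_{A^c}]}{1-s}.$$
Since $P_\xi(A^c)\le s$, this gives $D_{22}=O(\sqrt s)$ uniformly in $\mu$. As $D_{12}^2\le D_{11}D_{22}$, (S9) shows that $1-\mathrm{eff}_q\le\{1+O(\sqrt s)\}D_{11}$.

On $A^c$ we have $\varphi(y-\mu)\le\bar g(y):=g(y)/(1-s)$. For small $s$, the equation $\varphi(R_y)=\bar g(y)$ has a solution $R_y\ge1$ for every $y$, and
$$R_y\le\sqrt{2\log(1/s)}+\sqrt{2\log_+\{1/f_1(y)\}}.$$
Also $\int_{|z|\ge R}z^2\varphi(z)\,dz\le2(R+1)\varphi(R)$ for $R\ge1$. Therefore
$$\int D_{11}\,d\mu\le\frac2{1-s}\int(R_y+1)\bar g(y)\,dy\le\frac{2s}{(1-s)^2}\Big\{\sqrt{2\log(1/s)}+\sqrt2\,V+1\Big\},$$
which proves (ii).

**Part (iii).** Take $T=1$ and $\varepsilon=1/2$. By (S11), the integrals $\int_j^{j+1}b$ are bounded uniformly in $j$. By the Cauchy–Schwarz inequality, the integrals $\int_j^{j+1}1/b$ are bounded away from zero.

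For all large $y$, we have $y\in\mathcal Y$, and $\chi(y)=g(y)\sqrt{\log\{\varepsilon/g(y)\}}$ is nonincreasing. So for some $a>0$ and some integer $j_0$, (S12) gives
$$\Lambda(q,1)\ge a\sum_{j\ge j_0}\chi(j+1)\ge a\int_{j_0+1}^\infty\chi(y)\,dy.$$
The last integral is infinite because $f_1$ is symmetric and $V=\infty$. $\square$
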